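\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rE}{\rho_{\mathcal{E}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Convergence Exponents for the Bregman Proximal Gradient Algorithm with Relaxed Line Search and Growing Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Liang and Shen proved an $\OO(1/k)$ rate for the Bregman proximal gradient algorithm with backtracking on convex, relatively smooth problems. We determine how much more aggressive this line search can be made. We weaken its test by a parameter $\theta\in(0,1)$, or replace it by the Armijo test with constant $1-\theta$, and we let the step size grow by a factor $\tau$ per iteration. A dimension-free $\OO(1/k)$ bound in terms of the initial residual and Bregman distance holds for all kernels if and only if $\theta\tau\le1$. Beyond this threshold, the worst-case exponent is exactly $\log(1/\theta)/\log\tau$. The lower bound holds for Burg's entropy on a Poisson problem with identity measurement matrix, known background and real-valued observations. For the Euclidean distance we prove a rate whose exponent does not depend on $\tau$, and we show that this exponent is best possible for Armijo constants in $[1/8,1/2)$.
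\end{abstract}

\section{Introduction}

A line search lets a first-order method take longer steps than a global smoothness constant would permit. It is tempting to lengthen the steps further, by accepting them more easily and by letting them grow. This paper computes the worst-case cost of doing so.

Consider the convex composite problem
\[
\textbf{(P)}\quad \min_{\xb\in C}\ \{F(\xb):=f(\xb)+g(\xb)\}.
\]
Let $h$ be a convex kernel with domain $C$, and let $D_h(\ub,\xb)=h(\ub)-h(\xb)-\inner{\nabla h(\xb)}{\ub-\xb}$. The proximal gradient algorithm with Bregman distance moves from $\xb$ to
\begin{equation}\label{eq:step}
(\text{PGA-}\mathcal B)\quad \xb^+=\argmin_{\ub\in C}\Big\{g(\ub)+\inner{\nabla f(\xb)}{\ub}+\frac1\gamma D_h(\ub,\xb)\Big\}.
\end{equation}
Suppose that $Lh-f$ is convex. Bauschke, Bolte and Teboulle \cite{BBT} obtained an $\OO(1/k)$ rate under this assumption. They also showed that step sizes below $(1+\alpha)/L$ decrease $F$, where $\alpha=\inf D_h(\xb,\ub)/D_h(\ub,\xb)$ is the symmetry coefficient. Zhou, Liang and Shen \cite{ZLS} identified \eqref{eq:step} as a proximal point step for $F$ with kernel $\ell=h/\gamma-f$. This led them to a line search that reduces $\gamma$ until $D_\ell(\xb^+,\xb)\ge0$. They proved that it has rate $\OO(1/k)$, and their experiments on Poisson problems favored larger trial steps.

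In the general black-box setting the order $1/k$ cannot be improved \cite{DTAB}. One can still ask how far the line search can be relaxed while keeping this order. We consider two tests with a parameter $\theta<1$:
\begin{align}
D_\ell(\xb^+,\xb)&\ge-\frac\theta\gamma D_h(\xb,\xb^+),\tag{R}\\
\gamma D_f(\xb^+,\xb)&\le\theta\big[D_h(\xb^+,\xb)+D_h(\xb,\xb^+)\big].\tag{A}
\end{align}
For $\theta=0$, (R) is the test of \cite{ZLS}. In general it accepts every well-defined step with $\gamma\le(1+\theta\alpha)/L$, so it reaches the longer steps of \cite{BBT} without knowledge of $\alpha$. Test (A) implies (R). When $g=0$, it is the Armijo test \cite{Armijo}
\[
f(\xb^+)\le f(\xb)+(1-\theta)\inner{\nabla f(\xb)}{\xb^+-\xb}
\]
along the Bregman arc. We also start each search from $\tau\ge1$ times the previous step size.

These devices are familiar separately. Nesterov \cite{Nesterov} lets the step size grow under the Euclidean test with $\theta=0$. Salzo \cite{Salzo} proves an $o(1/k)$ rate for the Euclidean form of (R), with a fixed upper bound on the trial steps. Armijo searches with non-Euclidean distances and a fixed first trial are studied in \cite{AT,LC}. For uncapped Euclidean searches, the usual analysis replaces the initial distance by the radius of a sublevel set; see, e.g., \cite{Fox}. Among negative results, the iterates of exact line search may fail to converge \cite{BP}, and Armijo--Wolfe searches may stall on nonsmooth functions \cite{AO}. For logarithmic barriers, boundary solutions can cost a factor $\log k$ \cite{DMT}. The slowdown found here is polynomial, and it occurs for smooth objectives with interior solutions.

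Our contributions are the following. Define
\begin{equation}\label{eq:rho}
\rho(\theta,\tau)=\begin{cases}1,&\theta\tau\le1,\\ \log(1/\theta)/\log\tau,&\theta\tau>1.\end{cases}
\end{equation}
First, both tests give the rate $\OO(k^{-\rho(\theta,\tau)})$ for every kernel (Theorem \ref{thm:upper}). Second, when $\theta\tau>1$ this exponent is exact. It is attained by Burg's entropy on the Poisson problem of \cite{ZLS}, with identity measurement matrix, a known background and real-valued observations (Theorem \ref{thm:poisson}). Third, for the Euclidean distance we prove a rate with an exponent $\rE(\theta)$ that is valid for arbitrary step size growth, and we show that $\rE(\theta)$ is best possible for $0<\theta\le3/4$ (Theorem \ref{thm:Eupper} and Corollary \ref{cor:E}). All rates are worst-case and dimension-free. The hard instances depend on the number $N$ of iterations and have dimension $\OO(\log N)$.

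Section \ref{sec:upper} states the algorithm and proves the general rate. Section \ref{sec:poisson} constructs the Poisson instance, and Section \ref{sec:euclid} treats the Euclidean distance. Section \ref{sec:conclusion} concludes.

\section{PGA-$\mathcal B$ with Relaxed Line Search}\label{sec:upper}

\subsection{Preliminaries}

We call a step size \emph{admissible} at $\xb$ if the minimizer in \eqref{eq:step} exists and lies in $\mathrm{int}\,C$.

\begin{assum}\label{assum}
The functions $f,g,h$ satisfy the following.
\begin{enumerate}
\item $h$ is strictly convex on $C=\mathrm{dom}\,h\subset\RR^n$ and continuously differentiable on $\mathrm{int}\,C$.
\item $f$ and $g$ are proper, lower semicontinuous and convex. Moreover, $f$ is finite on $C$ and differentiable on $\mathrm{int}\,C$, and $F$ attains its minimum $F^*$ over $C$ at a point $\xb^*$.
\item $Lh-f$ is convex on $C$, and every $\gamma\in(0,1/L]$ is admissible at every point of $\mathrm{int}\,C$.
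\end{enumerate}
\end{assum}

\noindent\textbf{Algorithm 1.} Choose test (R) with $\theta\in[0,1)$ or test (A) with $\theta\in(0,1)$. Choose $\beta\in(0,1)$, $\tau\ge1$, a point $\xb_0\in\mathrm{int}\,C\cap\mathrm{dom}\,g$, and a first trial $\hat\gamma_0=s/L$ with $s\ge1$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $\gamma_k$ be the first of $\hat\gamma_k,\beta\hat\gamma_k,\beta^2\hat\gamma_k,\dots$ that is admissible at $\xb_k$ and passes the test.
\item Let $\xb_{k+1}$ be the resulting point \eqref{eq:step}, and set $\hat\gamma_{k+1}=\tau\gamma_k$.
\end{enumerate}

Since $D_f\le LD_h$, test (R) accepts every $\gamma\le1/L$ and test (A) accepts every $\gamma\le\theta/L$. By induction, all trial steps are at least $\gamma_{\min}$, where $\gamma_{\min}=\beta/L$ for (R) and $\gamma_{\min}=\beta\theta/L$ for (A). We write
\[
\Delta_k=F(\xb_k)-F^*,\qquad B=s\Delta_0+LD_h(\xb^*,\xb_0).
\]
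The next lemma is the standard one-step estimate, with an extra term due to the relaxation.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{assum}, let an admissible step pass (R). Then, for all $\ub\in C\cap\mathrm{dom}\,g$,
\begin{equation}\label{eq:basic}
\gamma\big(F(\xb^+)-F(\ub)\big)\le D_h(\ub,\xb)-D_h(\ub,\xb^+)+\theta D_h(\xb,\xb^+).
\end{equation}
\end{lemma}
\begin{proof}
The vector $\frac1\gamma(\nabla h(\xb)-\nabla h(\xb^+))-\nabla f(\xb)$ is a subgradient of $g$ at $\xb^+$. Convexity of $f$ gives $f(\xb^+)-f(\ub)\le\inner{\nabla f(\xb)}{\xb^+-\ub}+D_f(\xb^+,\xb)$. Add the subgradient inequality and use the three-point identity \cite{CT}:
\begin{align*}
F(\xb^+)-F(\ub)&\le\tfrac1\gamma\inner{\nabla h(\xb)-\nabla h(\xb^+)}{\xb^+-\ub}+D_f(\xb^+,\xb)\\
&=\tfrac1\gamma\big[D_h(\ub,\xb)-D_h(\ub,\xb^+)\big]-D_\ell(\xb^+,\xb).
\end{align*}
Now apply (R).
\end{proof}

Taking $\ub=\xb_k$ gives $(1-\theta)D_h(\xb_k,\xb_{k+1})\le\gamma_k(\Delta_k-\Delta_{k+1})$, so $\Delta_k$ is nonincreasing. Put $E_k=(1-\theta)D_h(\xb^*,\xb_k)$. Combining the last inequality with the case $\ub=\xb^*$ gives
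\begin{equation}\label{eq:rec}
E_{k+1}\le E_k+\gamma_k(\theta\Delta_k-\Delta_{k+1}).
\end{equation}

\subsection{Convergence Rate for General Kernels}

\begin{thm}\label{thm:upper}
Let Assumption \ref{assum} hold and let $\rho=\rho(\theta,\tau)$. With either test, Algorithm 1 satisfies
\[
\Delta_N\le B\left(\frac{6\tau}{\rho(1-\theta)L\gamma_{\min}N}\right)^{\rho}\qquad\text{for all }N\ge1.
\]
\end{thm}
\begin{proof}
We may assume $\Delta_N>0$. Let $p=1/\rho$, so that $p\ge1$ and $\tau\theta^p\le1$. Define
\[
V_k=\hat\gamma_k\Delta_k^p+p\tau E_k\Delta_k^{p-1}.
\]
For $k<N$ let $q=\Delta_{k+1}/\Delta_k\in(0,1]$. By \eqref{eq:rec},
\[
V_{k+1}\le\tau\gamma_k\Delta_k^p\big[q^p+pq^{p-1}(\theta-q)\big]+p\tau E_k\Delta_k^{p-1}.
\]
The bracket is at most $\theta^p$, by convexity of the $p$-th power. Since $\gamma_k\le\hat\gamma_k$, we get $V_{k+1}\le V_k$. In particular, $\gamma_k\le V_0\Delta_k^{-p}$ and $E_k\le V_0\Delta_k^{1-p}$.

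Next, rewrite \eqref{eq:rec} as
\[
(1-\theta)\gamma_k\Delta_k\le E_k-E_{k+1}+\gamma_k(\Delta_k-\Delta_{k+1}).
\]
For $\delta>0$, the indices $k<N$ with $\delta\le\Delta_k<2\delta$ form an interval $I$. Summing over $I$ gives
\[
(1-\theta)\delta\sum_{k\in I}\gamma_k\le V_0\delta^{1-p}+V_0\delta^{-p}\cdot2\delta=3V_0\delta^{1-p}.
\]
Apply this with $\delta=2^j\Delta_N$ for $j\ge0$, divide by $(1-\theta)\delta$, and add:
\[
N\gamma_{\min}\le\sum_{k<N}\gamma_k\le\frac{6V_0}{(1-\theta)\Delta_N^p}.
\]
The claim follows from $LV_0\le p\tau B^p$.
\end{proof}

For $p=1$, the potential adds a step size times a residual to a distance, and the cap on growth makes it decrease. A similar mechanism appears in the adaptive method of Malitsky and Mishchenko \cite{MM}. The proof also shows what a hard instance should do: at each iteration, the step size should grow by $\tau$ while the residual falls by a factor close to $\theta$.

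\section{A Matching Lower Bound on a Poisson Problem}\label{sec:poisson}

Let $h(\xb)=-\sum_j\log x_j$ be Burg's entropy on $C=\RR^n_{++}$. For real observations $y_j$ and backgrounds $b_j$ with $0\le b_j<y_j$, consider
\[
\textbf{(Q)}\quad f(\xb)=\sum_{j=1}^n\big[x_j+b_j-y_j\log(x_j+b_j)\big],\qquad g(\xb)=\mu\|\xb\|_1.
\]
We take $L=\sum_jy_j$, the constant used in \cite{BBT,ZLS}.

\begin{thm}\label{thm:poisson}
Fix $\theta,\beta\in(0,1)$, $\tau>1/\theta$, $s\ge1$, $\mu\ge0$ and $\varepsilon>0$. For every sufficiently large $N$ there are an instance of \textbf{(Q)} that satisfies Assumption \ref{assum}, with $n=\OO(\log N)$, and a point $\xb_0\ne\xb^*$ such that Algorithm 1, with either test, gives
\[
\Delta_N\ge B\,N^{-\rho(\theta,\tau)-\varepsilon}.
\]
\end{thm}

On the same instance, the constant step size $1/L$ gives $\Delta_N\le B/N$, by \eqref{eq:rec} with $\theta=0$.

The construction has two phases. In the first, the coordinates rise far above their optimal values one after another, fall far below them, and return. The fall of each coordinate pays for the rise of the next, so every first trial is accepted. In the second phase, one coordinate of high curvature keeps the steps short, and the last fallen coordinate needs many iterations to return.

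\subsection{Dynamics of One Coordinate}

On $C$ the function $g$ is linear, and moving it into $f$ changes neither the steps nor the tests. Rescaling $\xb$ by $1+\mu$ preserves $D_h$. After the same rescaling of the backgrounds, we may therefore assume $\mu=0$.

Consider one coordinate with data $y,b$. Its minimizer is $\xi=y-b$, and its residual satisfies
\[
\varphi(x)=x-\xi-y\log\frac{x+b}{y},\qquad\varphi'(x)=\frac{x-\xi}{x+b}\le1,\qquad\varphi''(x)\le\frac y{x^2}.
\]
The step is $1/x^+=1/x+\gamma\varphi'(x)$, which is admissible whenever $\gamma y\le1$. Thus Assumption \ref{assum} holds. In the variable $v=\xi/x-1\in(-1,\infty)$, the step reads
\begin{equation}\label{eq:v}
v^+=v\left(1-\frac{\gamma\kappa}{1+(b/y)v}\right),\qquad\kappa:=\xi^2/y.
\end{equation}
Define the linearized decrease $G$ and the \emph{surplus} $U$ of the step by
\[
G=\varphi'(x)(x-x^+)=\frac{(x-x^+)^2}{\gamma xx^+}=\gamma\varphi'(x)^2xx^+,\qquad
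U=\varphi(x)-\varphi(x^+)-(1-\theta)G.
\]
Here $\gamma G$ is the sum of the two Burg distances between $x$ and $x^+$, and $U=\theta G-D_\varphi(x^+,x)$. Hence an admissible step with nonnegative total surplus passes (A), and therefore also (R). The bound on $\varphi''$ gives $D_\varphi(x^+,x)\le\gamma yG$, so
\begin{equation}\label{eq:safe}
U\ge\theta G/2\ge0\qquad\text{if }\gamma y\le\theta/2.
\end{equation}
Near the minimizer, the same bound and the identity $\gamma G=(v-v^+)^2/((1+v)(1+v^+))$ give
\begin{equation}\label{eq:near}
U\ge-\OO\big((y+1/\gamma)r^2\big)\qquad\text{if }|v|,|v^+|\le r\le1/4.
\end{equation}

\begin{lemma}\label{lem:pulse}
Fix $\tau>1$ and $q\in(1/\tau,1)$. Let $\eta>0$ be sufficiently small and $\eta P$ sufficiently large, in terms of $\tau$, and put $P_j=Pq^j$. For each $j\ge1$ there are data $y,b$ and a positive orbit $(x_k)_{k\in\mathbb Z}$ with step sizes $\gamma_k=\tau^k$ such that:
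\begin{enumerate}
\item[(a)] $\eta P_j/\tau\le\xi\le y\le(1+2\tau)^2\eta P_j\le P_j/2$, \ $1/4\le b/\xi\le2\tau$, \ and $\tau^j\xi\ge16$;
\item[(b)] for all $k<j$, $|v_k|\le1/4$ and $|v_k|=\OO((q\tau)^{-j})$, with a constant depending only on $\tau$;
\item[(c)] $x_j=P_j$, \ $\tau^j/2\le1/x_{j+1}\le2\tau^j$, \ and $x_k=\xi$ for all $k\ge j+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda=\{\tau^{i+1/2}:i\in\mathbb Z\}$ and choose $\kappa\in\Lambda\cap[\eta P_j/\tau,\eta P_j]$. Then $\tau^j\kappa\ge\eta P(q\tau)^j/\tau\ge16$. For $\nu\in[0,2\tau]$ set
\[
\xi=(1+\nu)\kappa,\qquad b=\nu\xi,\qquad y=(1+\nu)^2\kappa.
\]
This agrees with \eqref{eq:v}. For small $\eta$ we have $y\le P_j/2$, and hence $\varphi'(P_j)\in[1/2,1]$. Starting from $x_j=P_j$, we get
\[
1/x_{j+1}=1/P_j+\tau^j\varphi'(P_j)\in[\tau^j/2,2\tau^j].
\]
By \eqref{eq:v}, we have $x_{j+2}=\xi$ provided that
\[
\tau=\frac1{\tau^j\xi}+\frac\nu{\tau^jx_{j+1}}.
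\]
The right side is continuous in $\nu$. It is less than $1$ at $\nu=1/4$ and greater than $\tau$ at $\nu=2\tau$. Fixing a solution $\nu$ between these values proves (a) and (c).

We construct the earlier points backwards. Let $r_0=(1-\tau^{-1/2})/4$ and $\omega(\lambda)=|1-\lambda|-2r_0\lambda$. For $\lambda\in\Lambda$ with $\lambda>1$ we have $\omega(\lambda)\ge2r_0\lambda$. For $\lambda\in\Lambda$ with $\lambda<1$ we have $\omega(\lambda)=1-(1+2r_0)\lambda\ge2r_0$. Consequently
\[
\Pi:=\prod_{\lambda\in\Lambda}\min\{1,\omega(\lambda)\}>0.
\]
If $\gamma\kappa=\lambda\in\Lambda$, then on $|v|\le r_0$ the factor multiplying $v$ in \eqref{eq:v} has constant sign and modulus at least $\omega(\lambda)$. By the intermediate value theorem, every $v^+$ with $|v^+|\le\omega(\lambda)r_0$ has a preimage with $|v|\le|v^+|/\omega(\lambda)$.

Since $|v_j|<1$, repeated application gives
\[
|v_k|\le\frac1{2r_0\Pi\tau^{j-1}\kappa}\qquad\text{for all }k<j.
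\]
For large $\eta P$ this bound is at most $r_0$, so each application is legitimate. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:poisson}}

\begin{proof}
Fix $q\in(1/\tau,\theta)$ with $\log(1/q)/\log\tau<\rho(\theta,\tau)+\varepsilon$. We choose constants $\eta,P,k_0,K$ in this order, and then let an integer $m$ tend to infinity. We shift the iteration counter so that the algorithm starts at $k=-k_0$. Here $k_0$ is an integer with $\tau^{k_0}>P/(1-q)+3$.

\medskip\noindent\emph{Step 1: the instance.} There are four kinds of coordinates.
\begin{itemize}
\item \emph{Pulses} $j=1,\dots,m$ have the data of Lemma \ref{lem:pulse}. Each starts at the point of its orbit with index $-k_0$.
\item $K$ \emph{starters} have $b=0$ and $y=\theta\tau^{-m}/(2K)$. They start at $x=1$.
\item One \emph{stiff} coordinate has $b=0$ and $y=\bar y\in[1,2]$, specified below.
\item One \emph{idle} coordinate has $b=0$ and starts at its minimizer, where it stays. Its observation is chosen to make $L=s\tau^{k_0}$. This observation is positive by the choice of $k_0$.
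\end{itemize}
The first trial is thus $\tau^{-k_0}$, and every $\gamma_k$ has the form $\tau^k\beta^i$ with $i\ge0$. For $-k_0\le k\le m+\tau^m$, only $\OO(\tau^m)$ such numbers lie in $[1/4,2]$. By keeping $\bar y$ away from their reciprocals we can arrange, for large $m$, that
\begin{equation}\label{eq:generic}
|1-\tau^k\beta^i\bar y|\ge\tau^{-2m}\qquad(-k_0\le k\le m+\tau^m,\ i\ge0).
\end{equation}

Write $\bar v_k$ for the variable $v$ of the stiff coordinate. By \eqref{eq:v}, $\bar v_{k+1}=(1-\gamma_k\bar y)\bar v_k$. Choose its initial value so that the steps $\gamma_k=\tau^k$, $k\le m$, lead to $\bar v_{m+1}=q^m$. The number of indices $k\in[-k_0,m]$ with $\tau^k<2$ is bounded, and their factors $|1-\tau^k\bar y|$ obey \eqref{eq:generic}. The later factors are all at least $1$, and their product is at least $\tau^{m^2/2-\OO(m)}$. Hence, for large $m$, this orbit has $|\bar v_k|\le q^m\le1/4$ for all $k\le m+1$.

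At the starting point, the residual is $\OO(1)$. The starters contribute $\OO(m)$ to the initial Bregman distance, and the other coordinates contribute $\OO(1)$ in total. Therefore $B=\OO(m)$.

\medskip\noindent\emph{Step 2: the algorithm takes $\gamma_k=\tau^k$ for all $k\le m$.} It suffices to show that each of these steps has nonnegative total surplus. In this step, implied constants depend only on $\theta,\tau,q$. Let first $1\le k\le m$. By Lemma \ref{lem:pulse}(a), every pulse has $|\varphi'|\le\xi/b\le4$ on $(0,\xi]$. The contributions are as follows, whenever the pulse in question exists.
\begin{itemize}
\item Pulse $k$ falls from $P_k$ to a point below $\xi$. We have $\varphi(P_k)\ge P_k-y-y\log(2P_k/y)$, $\varphi(x^+)\le4\xi$ and $G\le P_k$. Hence $U\ge\theta P_k-\OO(\eta\log(1/\eta))P_k$.
\item Pulse $k+1$ rises to $P_{k+1}$ from a point $x\ge4\xi/5$. We have $\varphi(x^+)\le qP_k$ and $\tau^kG\le x^+/x\le2\tau/\eta$. Hence $U\ge-qP_k-\OO(\tau^{-k}/\eta)$.
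\item Pulse $k-1$ returns to $\xi$. We have $G\le4\xi$, so $U\ge-\OO(\eta)P_k$. Earlier pulses have $U=0$.
\item The pulses $j\ge k+2$ and the stiff coordinate together contribute at least $-\OO(\eta P_k+\tau^{-k})$. This follows from \eqref{eq:near} and Lemma \ref{lem:pulse}(b).
\item The starters have $U\ge0$ by \eqref{eq:safe}.
\end{itemize}
Since $\tau^kP_k\ge P$, the total surplus is at least
\[
P_k\Big[\theta-q-\OO\big(\eta\log(1/\eta)\big)-\OO\big(1/(\eta P)\big)\Big].
\]
This is positive if we fix $\eta$ small and then $P$ large.

Now let $-k_0\le k\le0$. The same estimates show that the coordinates other than the starters contribute at least $-\OO(P+\tau^{k_0}/\eta)$. For a starter, both $1/x$ and $1/x^+$ are at most $1+\sum_{i\le0}\tau^i$. Thus $\varphi'(x)\ge1/2$ for large $m$, and \eqref{eq:safe} bounds its surplus below by a constant multiple of $\tau^{-k_0}$. A sufficiently large $K$, independent of $m$, makes the total positive.

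\medskip\noindent\emph{Step 3: the later steps have a small sum.} From now on, implied constants may depend on everything except $m$. Call an index $k$ with $m<k\le m+\tau^m$ \emph{early} if
\[
\sum_{m<i<k}\gamma_i\le\tau^m/16.
\]
At an early index, pulses $1,\dots,m-1$ are at their minimizers. For pulse $m$, the quantity $1/x$ starts in $[\tau^m/2,2\tau^m]$ and decreases by at most $4\gamma_i$ in step $i$. Therefore
\begin{equation}\label{eq:slow}
\tfrac12\tau^{-m}\le x\le4\tau^{-m}\le\xi/4.
\end{equation}
This pulse has $|\varphi'|\ge1/(1+4\tau)$ on $(0,\xi/2]$. It follows that
\begin{equation}\label{eq:gap}
\Delta_k\ge\frac{\xi}{4(1+4\tau)}\ge\frac{\eta Pq^m}{4\tau(1+4\tau)}\qquad\text{for every early }k.
\end{equation}

We claim that $|\bar v_k|\ge e^{-\OO(m)}$ for early $k$. Suppose that $|\bar v_k|\le\tau^{-2m}$, and consider a trial $\gamma\in[\gamma_{\min},3/\beta]$. For large $m$ it is admissible. By \eqref{eq:safe} and \eqref{eq:slow}, the surplus of pulse $m$ is at least a constant times $\tau^{-2m}$. By \eqref{eq:near}, the stiff coordinate has $U\ge-\OO(\tau^{-4m})$. All other coordinates have $U\ge0$, so the trial is accepted. We conclude that
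\[
|\bar v_k|\le\tau^{-2m}\quad\Longrightarrow\quad\gamma_k\ge\min\{\tau\gamma_{k-1},3\}.
\]
Call a step \emph{long} if $\gamma_k\ge3$. A long step multiplies $|\bar v|$ by at least $\gamma_k-1\ge2$. Since all steps are at least $\gamma_{\min}$, an interval of indices on which $|\bar v_k|\le\tau^{-2m}$ contains only $\OO(1)$ steps that are not long. These steps, and the step entering the interval, obey \eqref{eq:generic}. As $|\bar v_{m+1}|>\tau^{-2m}$, the claim follows.

We also have $|\bar v_k|=\OO(1)$ for all $k$. Indeed, $\bar v_k>-1$, the residual never increases, and the residual of the stiff coordinate tends to infinity with $\bar v$.

Split the long steps with early indices into maximal runs of consecutive indices. A run that begins at $m+1$ has $\prod(\gamma_k-1)=\OO(q^{-m})$. Each factor is at least $2$, so its steps have sum $\OO(q^{-m})$. Suppose that another run contains a step of size at least $3\tau^J$. Since $\gamma_k\le\tau\gamma_{k-1}$, the preceding $J$ steps are at least $3\tau^{J-1},\dots,3$, and they belong to the same run. Together these $J+1$ steps multiply $|\bar v|$ by at least $\tau^{J(J+1)/2}$. The two bounds on $|\bar v|$ force $J=\OO(\sqrt m)$. Hence, for every early $k$,
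\[
\sum_{m<i\le k}\gamma_i\le\OO(q^{-m})+(k-m)\,e^{\OO(\sqrt m)}.
\]

Because $q\tau>1$, induction on $k$ now shows that all indices $m<k\le m+N_m$ are early, where $N_m=\tau^me^{-\OO(\sqrt m)}$. By monotonicity, the bound \eqref{eq:gap} holds after any number $N\le N_m$ of iterations. Given a large $N$, choose $m=(1+o(1))\log N/\log\tau$ with $N_m\ge N$. The residual after $N$ iterations, divided by $B$, is then at least $N^{-\log(1/q)/\log\tau-o(1)}$. The choice of $q$ completes the proof.
\end{proof}

Thus no Armijo constant preserves the $\OO(1/k)$ rate under Burg's entropy once the step size may grow fast enough. For example, the constant $1/2$ with $\tau=4$ has worst-case exponent exactly $1/2$. The constant $10^{-4}$ with $\tau=2$ has exponent about $1.4\times10^{-4}$.

\section{The Euclidean Distance}\label{sec:euclid}

The exponent $\rho(\theta,\tau)$ tends to zero as $\tau\to\infty$. We now show that the Euclidean exponent does not. Throughout this section $h=\frac12\|\cdot\|^2$, $C=\RR^n$, the test is (R) with $0<\theta<1$, and
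\[
c=(1-\theta)/2.
\]
When $g=0$, the test is the Armijo condition $f(\xb^+)\le f(\xb)-c\gamma\|\nabla f(\xb)\|^2$.

For $t>1$ and $0<q\le1$, let
\[
\Phi(t,q)=\frac{1-c}{c}\cdot\frac{(t-1)(1-q)}{tq(t-q)}.
\]
As a function of $q$, it decreases from $\infty$ to $0$. Let $q(t)$ be the solution of $\Phi(t,q)=1$, and define
\begin{equation}\label{eq:rhoE}
\rE(\theta)=\min_{t>1}\frac{\log(1/q(t))}{\log t}.
\end{equation}
As $t\downarrow1$, we have $q(t)\to0$ and the ratio tends to infinity. As $t\to\infty$, we have $tq(t)\to(1-c)/c>1$, so the ratio tends to $1$ from below. The minimum is therefore attained and lies in $(0,1)$. For instance, $\rE(1/2)\approx0.660$ and $\rE(3/4)\approx0.360$.

\subsection{Convergence Rate for Arbitrary Step Size Growth}

\begin{lemma}\label{lem:scalar}
Let $p=1/\rE(\theta)$. There is $a\in[1,p]$ such that $tq^p\,\Phi(t,q)^a\le1$ for all $t>1$ and $0<q\le1$.
\end{lemma}
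\begin{proof}
The case $q=1$ is trivial. Put $X=\log t$, $Y=\log(1/q)$ and $\phi=\log\Phi$. Since $t-q=(t-1)+(1-q)$,
\[
\phi(X,Y)=\log\frac{1-c}{c}-\log\Big(\sum_{j\ge0}e^{-jX-Y}+\sum_{j\ge1}e^{X-jY}\Big).
\]
Hence $\phi$ is concave on $(0,\infty)^2$, with $\partial_X\phi>-1$ and $\partial_Y\phi>1$.

On the curve $\phi=0$, the function $X-pY$ attains the maximum value $0$. At a maximizer there is a Lagrange multiplier $a$ with $1+a\,\partial_X\phi=0$ and $p=a\,\partial_Y\phi$. The second equation gives $0<a<p$, and then the first gives $a>1$. The concave function $X-pY+a\phi$ is stationary and equal to zero at this point, so it is nonpositive everywhere.
\end{proof}

\begin{thm}\label{thm:Eupper}
Let Assumption \ref{assum} hold with the Euclidean kernel, and let $0<\theta<1$. For any step sizes that pass (R),
\[
\Delta_N\le2e^{(1+1/c)^2}\,\Delta_0^{1-\rE(\theta)}\left(\frac{\|\xb_0-\xb^*\|^2}{\sum_{k<N}\gamma_k}\right)^{\rE(\theta)}.
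\]
In particular, Algorithm 1 satisfies $\Delta_N=\OO(BN^{-\rE(\theta)})$, uniformly in $\tau$.
\end{thm}
\begin{proof}
Assume $\xb^*=0$ and $\Delta_N>0$. Put $\db_k=\xb_k-\xb_{k+1}$ and $\tilde\Delta_k=\Delta_{k+1}+c\|\db_k\|^2/\gamma_k$. Inequality \eqref{eq:basic} becomes
\begin{equation}\label{eq:Ebasic}
\gamma_k\big(\tilde\Delta_k-(F(\ub)-F^*)\big)\le\inner{\db_k}{\xb_k-\ub}.
\end{equation}
The choice $\ub=\xb_k$ gives $\tilde\Delta_k\le\Delta_k$. The choice $\ub=0$ gives $\sigma_k:=\inner{\db_k}{\xb_k}-\gamma_k\tilde\Delta_k\ge0$, and in particular $\|\db_k\|\le\|\xb_k\|/c$. Define
\begin{gather*}
R=\|\xb_0\|,\qquad M_k=\max_{i\le k}\|\xb_i\|,\qquad T_k=\frac{R^2}{\Delta_0}+\sum_{i<k}\gamma_i,\\
Q_k=\|\xb_k\|^2+2\sum_{i<k}\sigma_i+RM_k,\qquad\tilde Q_k=Q_k+R(M_{k+1}-M_k).
\end{gather*}
Expanding $\|\xb_k-\db_k\|^2$ gives
\begin{equation}\label{eq:Q}
Q_{k+1}=\tilde Q_k-2\gamma_k\tilde\Delta_k+\gamma_k(\tilde\Delta_k-\Delta_{k+1})/c.
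\end{equation}

The earlier steps restrict the size of the current one. Indeed, \eqref{eq:Ebasic} at index $i$ with $\ub=\xb_{k+1}$ says that $\inner{\db_i}{\xb_{k+1}}\le\gamma_i\Delta_{k+1}+\sigma_i$. Summing over $i<k$ gives
\[
-\inner{\xb_k}{\xb_{k+1}}\le T_k\Delta_{k+1}+\sum_{i<k}\sigma_i+RM_{k+1}.
\]
Consequently,
\begin{equation}\label{eq:cap}
\gamma_k\tilde\Delta_k\le\|\xb_k\|^2-\inner{\xb_k}{\xb_{k+1}}\le\tilde Q_k+T_k\Delta_{k+1}.
\end{equation}

With $p,a$ from Lemma \ref{lem:scalar}, consider the potential
\[
W(\Delta,T,Q)=T^{1-a}\Delta^{p-a}(T\Delta+Q)^a,\qquad W_k=W(\Delta_k,T_k,Q_k).
\]
For $k<N$, put $t=T_{k+1}/T_k$ and $q=\Delta_{k+1}/\tilde\Delta_k$. By \eqref{eq:cap} and \eqref{eq:Q}, there is $r\ge0$ such that
\[
\frac{T_k\tilde\Delta_k+\tilde Q_k}{T_k\tilde\Delta_k}=t-q+r,\qquad
\frac{T_{k+1}\Delta_{k+1}+Q_{k+1}}{T_k\tilde\Delta_k}=\frac{1-c}{c}(t-1)(1-q)+r.
\]
The second quantity divided by the first is at most $\max\{tq\,\Phi(t,q),1\}$. By Lemma \ref{lem:scalar} and $1\le a\le p$,
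\[
\frac{W_{k+1}}{W(\tilde\Delta_k,T_k,\tilde Q_k)}\le\max\big\{tq^p\Phi(t,q)^a,\ t^{1-a}q^{p-a}\big\}\le1.
\]
Since $W$ increases with $\Delta$, it follows that $W_{k+1}\le(\tilde Q_k/Q_k)^aW_k$.

If $M_{k+1}>M_k$, then $M_{k+1}=\|\xb_{k+1}\|\le(1+1/c)\|\xb_k\|$, so $Q_k\ge M_{k+1}^2/(1+1/c)^2$. Therefore
\[
\sum_k\log\frac{\tilde Q_k}{Q_k}\le(1+1/c)^2R\sum_k\Big(\frac1{M_k}-\frac1{M_{k+1}}\Big)\le(1+1/c)^2.
\]
Finally, $T_N\Delta_N^p\le W_N$ and $W_0=2^aR^2\Delta_0^{p-1}$. Taking $p$-th roots gives the result.
\end{proof}

\subsection{Tightness of the Rate}

We use the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}. Given finitely many triples $(\xb_i,\wb_i,f_i)$, there is a convex $f$ with $L$-Lipschitz gradient, $f(\xb_i)=f_i$ and $\nabla f(\xb_i)=\wb_i$ if and only if
\begin{equation}\label{eq:interp}
f_j-f_i-\inner{\wb_i}{\xb_j-\xb_i}\ge\frac1{2L}\|\wb_i-\wb_j\|^2\qquad\text{for all }i,j.
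\end{equation}
The construction below ends with a zigzag across a V-shaped valley, as in the example of Asl and Overton \cite{AO}.

\begin{thm}\label{thm:Elower}
Fix $\theta,\beta\in(0,1)$ and $s\ge1$. Let $1<t\le\tau$, where both $t$ and $\tau$ are integer powers of $1/\beta$. Let $q>0$ satisfy one of the conditions
\[
\text{(i)}\ \ q<\frac{1-c}{1+ct},\qquad\qquad\text{(ii)}\ \ t\ge4\ \text{ and }\ q<q(t).
\]
Then there is $c_0>0$ with the following property. For every $N\ge2$ there are a convex $f$ with $L$-Lipschitz gradient in dimension $\OO(\log N)$, a minimizer $\xb^*$ and a point $\xb_0\ne\xb^*$ such that Algorithm 1 with test (R), $g=0$ and the Euclidean kernel gives
\[
\Delta_N\ge c_0B\,N^{-\log(1/q)/\log t}.
\]
\end{thm}
\begin{proof}
Let $\zeta=0$ in case (i) and $\zeta=1$ in case (ii). Put
\[
H=1+tq-\zeta\,\frac{q(tq-1)}{t-1},\qquad A=\frac{1-q}{cH}.
\]
For $\zeta=1$ we have $H=1-q+tq(t-q)/(t-1)$. In both cases, the hypothesis on $q$ therefore says that $A>1$. Let $\delta=\min\{1,(A-1)(1-q)\}$, and let $m$ be the least integer with $c\delta t^m/2\ge N$.

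\medskip\noindent\emph{Step 1: growing steps.} Choose $\ub_0,\dots,\ub_{m+1}\in\RR^{m+2}$ with
\[
\|\ub_i\|^2=A(tq)^i\Big(1-\frac{\zeta q}{t-1}\Big),\qquad\inner{\ub_i}{\ub_j}=-\frac{\zeta At^iq^j}{t-1}\quad(i<j).
\]
Such vectors clearly exist for $\zeta=0$. For $\zeta=1$, divide entry $(i,j)$ of the prescribed Gram matrix by $A(tq)^{(i+j)/2}/(t-1)$. The diagonal entries become $t-1-q>2$. The other entries have modulus $(q/t)^{|i-j|/2}<2^{-|i-j|}$. This matrix is diagonally dominant, hence positive definite.

For $0\le i\le m$ let $\wb_i=t^{-i}(\ub_i-\ub_{i+1})$. Direct computation gives
\begin{gather*}
\inner{\wb_i}{\ub_i}=Aq^i,\qquad\inner{\wb_i}{\ub_j}\le0\ \ (j<i\text{ or }j=i+1),\qquad\inner{\wb_i}{\ub_j}=\zeta Aq^j\ \ (j\ge i+2),\\
\|\wb_i\|^2=AH(q/t)^i=\frac{1-q}{c}\,(q/t)^i.
\end{gather*}
Define the affine functions $\psi_i(\xb)=\inner{\wb_i}{\xb}-(A-1)q^i$. Add an index $\infty$, with $\psi_\infty=0$, $\ub_\infty=0$ and $q^\infty=0$. Then
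\begin{equation}\label{eq:margin}
\psi_i(\ub_i)=q^i,\qquad\psi_i(\ub_j)\le q^j-\delta q^{\min\{i,j\}}\quad(i\ne j).
\end{equation}

\medskip\noindent\emph{Step 2: the zigzag.} Add a dimension, spanned by a unit vector $\eb$. Let $M=\sqrt{(1-c)/c}\,\|\wb_m\|$, and replace $\psi_m$ by the two functions
\[
\psi_+=\psi_m+M\inner{\eb}{\cdot},\qquad\psi_-=\psi_m-M\inner{\eb}{\cdot}-M^2.
\]
Both are regarded as having index $m$. For $0\le k\le N$ let
\[
\zb_k=\ub_m-k\wb_m\ \ (k\text{ even}),\qquad\zb_k=\ub_m-k\wb_m-M\eb\ \ (k\text{ odd}).
\]
Assign $\psi_+$ to the even points, $\psi_-$ to the odd points, and $\psi_i$ to $\ub_i$ for $i<m$ and $i=\infty$. The assigned value at $\zb_k$ is
\[
q^m-k\|\wb_m\|^2\ge(1-\delta/2)q^m.
\]
The other function of index $m$ is smaller there by $M^2$.

Next, choose an integer $k_0\ge0$ such that $L:=s\tau^{k_0}\ge4/(c^2\delta)$. Add the points $\ub_{-j}=\ub_0+(\tau^{-1}+\dots+\tau^{-j})\wb_0$ for $1\le j\le k_0$, and assign $\psi_0$ to them.

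\medskip\noindent\emph{Step 3: interpolation.} At each of these points, the assigned function, of index $j$ say, exceeds every function of index $i\ne j$ by at least $\frac\delta2q^{\min\{i,j\}}$. We check this in three cases.
\begin{itemize}
\item At $\ub_0,\dots,\ub_{m-1},\ub_\infty$, it follows from \eqref{eq:margin}, since $\psi_\pm\le\psi_m$ at these points.
\item At $\zb_k$, it follows from \eqref{eq:margin} and the assigned value, since $\ub_m-k\wb_m$ lies on the segment $[\ub_m,\ub_{m+1}]$.
\item At $\ub_{-1},\dots,\ub_{-k_0}$, it follows from the case of $\ub_0$, since $\inner{\wb_i}{\wb_0}\le\|\wb_0\|^2$.
\end{itemize}
A function of index $i$ has squared slope at most $q^i/c^2$, and the slopes of $\psi_+$ and $\psi_-$ differ by $2M\eb$. The choice of $L$ therefore gives \eqref{eq:interp} for the assigned values and slopes. Let $f$ be an interpolant. It attains its minimum value $0$ at $\xb^*=0$.

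\medskip\noindent\emph{Step 4: the run of the algorithm.} Start at $\ub_{-k_0}$, so that $B$ does not depend on $N$. The first trials $\tau^{-k_0},\dots,\tau^{-1}$ achieve the full linear decrease and are accepted. They lead to $\ub_0$, where the first trial is $1$.

At $\ub_i$ with $0\le i<m$, the step $t^i$ satisfies the Armijo condition with equality, because $ct^i\|\wb_i\|^2=q^i-q^{i+1}$. At $\zb_k$ with $k<N$, the step $1$ does so too, because $c(\|\wb_m\|^2+M^2)=\|\wb_m\|^2$. At any of these points, the function
\[
\gamma\mapsto f(\xb-\gamma\nabla f(\xb))-f(\xb)+c\gamma\|\nabla f(\xb)\|^2
\]
is convex, vanishes at $0$ and has negative slope there. Hence every step longer than the stated one is rejected. Each first trial is at least the stated step, and both are powers of $1/\beta$. So the algorithm selects exactly the stated steps.

It thus visits $\ub_0,\dots,\ub_m=\zb_0,\zb_1,\dots,\zb_N$, and its residual after $N$ iterations is at least $q^m/2$. Since $t^m=\OO(N)$, the theorem follows.
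\end{proof}

\begin{coro}\label{cor:E}
Consider Algorithm 1 with test (R) and the Euclidean kernel.
\begin{enumerate}
\item Let $\tau$ be an integer power of $1/\beta$. A dimension-free bound $\Delta_N=\OO(B/N)$ holds if and only if $\theta\tau\le1$.
\item Let $0<\theta\le3/4$, that is, $1/8\le c<1/2$. The minimum in \eqref{eq:rhoE} is attained at some $t^*\ge4$, and for $\tau=1/\beta=t^*$ the worst-case exponent equals $\rE(\theta)$. Hence the exponent in Theorem \ref{thm:Eupper} is best possible.
\end{enumerate}
\end{coro}
\begin{proof}
The inequality $(1-c)/(1+c\tau)>1/\tau$ is equivalent to $\theta\tau>1$. Part 1 therefore follows from Theorem \ref{thm:upper} and from Theorem \ref{thm:Elower}(i) with $t=\tau$.

For part 2, by Theorems \ref{thm:Eupper} and \ref{thm:Elower}(ii), it suffices to show that no $t<4$ gives a smaller ratio in \eqref{eq:rhoE} than $t=4$. Let $q=q(4)$. Since $(1-c)/c\le7$, we have $\Phi(4,0.61)<1$, and so $q<0.61$.

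Use the notation of Lemma \ref{lem:scalar}, and put $(X_4,Y_4)=(\log4,\log(1/q))$. By concavity, every point of the curve $\phi=0$ satisfies $Y\ge Y_4-\lambda(X_4-X)$, where
\[
\lambda=-\frac{\partial_X\phi}{\partial_Y\phi}(X_4,Y_4)=\frac{(8+q)(1-q)}{3(4-2q+q^2)}.
\]
If $\lambda\le Y_4/X_4$, then $Y/X\ge Y_4/X_4$ whenever $X\le X_4$, as required. This condition reads
\[
\frac{(8+q)\log4}{3}\le(4-2q+q^2)\,\frac{\log(1/q)}{1-q}.
\]
The left side increases with $q$ and the right side decreases. At $q=0.61$, the left side is less than $3.98$ and the right side is greater than $3.99$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The line search of \cite{ZLS} keeps a dimension-free $\OO(1/k)$ rate if its test is relaxed to (R), or if its step size is allowed to grow. When both changes are made, it keeps this rate for all kernels exactly when $\theta\tau\le1$. Beyond the threshold the worst-case exponent is $\log(1/\theta)/\log\tau$, and a separable Poisson problem with background attains it. The same conclusions hold for the Bregman Armijo test. The hard instances are finely tuned and assume exact arithmetic, so they limit the available guarantees and do not describe typical behavior. For the Euclidean distance, we determined the best exponent valid for arbitrary step size growth when $0<\theta\le3/4$. For larger $\theta$, and for a general prescribed $\tau$, our Euclidean upper and lower bounds need not coincide.

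\end{document}
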